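# Cost-Independent Lyapunov Formulas for Adaptive Gradient Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time adaptive gradient method couples a parameter update to a filter of derivative information. The known Lyapunov functions for the general multivariable interconnection are built from global growth bounds on the cost. This work asks when a single formula, evaluated on the cost and its derivatives at the current point, is a Lyapunov function for every cost. For methods that filter an even function of the gradient, such a formula exists if and only if bounded energy keeps the filter bounded. The formula can then be taken to be the cost plus a function of the filter state. For coordinatewise methods the criterion is an explicit integral test. On convex costs more methods admit a formula, and we determine exactly which power laws do. AdaHessian admits none, even on nearly quadratic costs and even if integrals along the segment to the minimizer are allowed.

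## I. Introduction

Optimizers such as RMSProp [2] and AdaHessian [3] scale the gradient by a gain computed from filtered derivatives of the cost. Wang, McNamee, Nili Ahmadabadi, and Krstić [1] treat their continuous-time versions as interconnections and certify global asymptotic stability (GAS) with three Lyapunov constructions. The two multivariable constructions need comparison functions that bound the cost and the adaptation law on the whole space. These must be found again for each cost, and they can lead to non-elementary expressions even for elementary costs [1, Sec. VI-D]. The third construction needs only an integral from the minimizer to the current parameter, but it is limited to one parameter. We ask for which methods this global information is necessary.

Cost-independent certificates are familiar in optimization. Semidefinite programming decides whether quadratic ones exist for linear first-order methods on classes of convex costs [4], [5]. The energy functions for the Adam differential equation [6], [7] are cost-independent, but they are not radially unbounded in the filter state. For discrete-time RMSProp, a Lyapunov function is given in [8] under global regularity assumptions on the cost. We know of no earlier existence criterion for adaptive methods that leaves the form of the certificate unrestricted.

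Our criterion is a dissipativity property in the sense of Willems [9]. It resembles the bounded-energy characterization of integral input-to-state stability [10], except that the supply rate is prescribed and depends on the state. The passage from the criterion to a differentiable function uses a converse theorem of Angeli and Sontag [11].

**Main Contribution:** For two or more parameters, we characterize the gradient-adapted methods that have a cost-independent Lyapunov formula, allowing any continuous positive definite gain (Theorem 1). For coordinatewise methods we reduce the criterion to an integral test and give the formula explicitly (Proposition 1). For convex costs we give a second formula, under a condition that is sharp for power laws (Theorem 2). For Hessian-adapted methods we prove that no formula exists, and that the restriction of the third construction of [1] to one parameter cannot be removed (Theorem 3).

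Notation: $|\cdot|$ is the Euclidean norm, $e_1$ is the first coordinate vector, and $s^{\pm}=\max\{\pm s,0\}$. Smooth means $\mathcal C^\infty$. The $r$-jet of a function $f$ is $j^rf(\vartheta)=(\vartheta,f(\vartheta),\nabla f(\vartheta),\dots,\nabla^rf(\vartheta))$.

## II. Motivating Example

Write $g=\nabla J(\vartheta)$ and consider

$$
\dot\vartheta_i=-\frac{g_i}{1+|\varphi_i|^{1/p}},\qquad \dot\varphi_i=|g_i|^p-\varphi_i,\qquad i=1,\dots,n. \tag{1}
$$

For $p=2$ this is RMSProp. Other exponents give the $L^p$ variants of [12, Sec. 7.1], without momentum. By [1, Th. 1], all of them are GAS for every cost satisfying the assumptions of that paper.

For $p=2$, the function

$$
V_1=J(\vartheta)+\sum_i\Big(\sqrt{|\varphi_i|}-\ln\big(1+\sqrt{|\varphi_i|}\big)\Big)
$$

satisfies, almost everywhere along solutions,

$$
\dot V_1\le-\frac12\sum_i\frac{g_i^2+|\varphi_i|}{1+\sqrt{|\varphi_i|}} .
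$$

No growth bound on $J$ is used, because the decrease of the cost pays for any increase of the filter state. This is a continuous-time form of the telescoping estimate used for AdaGrad [13], and we claim no novelty for it.

For $p>2$ and $n\ge2$, we will see that no continuous expression in $\vartheta$, $\varphi$, $J(\vartheta)$, and finitely many derivatives of $J$ at $\vartheta$ works for all costs. If $J$ is convex, however, then for every $p>0$

$$
V_2=J(\vartheta)+\sum_i\Big(\frac{g_i^2+v_i}{1+v_i}+v_i-2\ln(1+v_i)\Big),\qquad v_i=\varphi_i^{1/p},
$$

is a Lyapunov function on the invariant set $\varphi\ge0$. If the filter input is changed to the squared Hessian diagonal, even convexity does not help. Methods with the same stability guarantee thus differ in what a certificate must know about the cost.

## III. Problem Statement

We study the system of [1],

$$
\dot\vartheta=-K(\varphi)\nabla J(\vartheta),\qquad \dot\varphi=\omega\,(q(\vartheta)-\varphi), \tag{2}
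$$

where $\vartheta\in\mathbb R^n$, $\varphi\in\mathbb R^m$, $\omega>0$, and $K$ is continuous with symmetric positive definite values. Throughout, $n\ge2$. Solutions need not be unique.

**Assumption 1 (Admissible Cost).** $J$ is smooth and radially unbounded, $J(0)=0$, and $J(\vartheta)>0$ and $\nabla J(\vartheta)\neq0$ for all $\vartheta\ne0$.

These are the assumptions of [1] with smoothness added, which strengthens the nonexistence results. The formulas we construct remain valid for $\mathcal C^1$ costs, or $\mathcal C^2$ costs in Theorem 2. Except where Hessian adaptation is discussed, we also assume the following.

**Assumption 2 (Gradient Adaptation).** $q(\vartheta)=Q(\nabla J(\vartheta))$, where $Q:\mathbb R^n\to\mathbb R^m$ is continuous, $Q(-g)=Q(g)$, and $Q(0)=0$.

By a *Lyapunov function* we mean a continuous, radially unbounded function that is positive definite about the equilibrium $(0,q(0))$ and nonincreasing along every solution. It is *strict* if it decreases strictly away from the equilibrium. Our constructions are strict, while our nonexistence results also exclude nonstrict functions.

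**Definition 1.** A *Lyapunov formula of order $r$* for a class of admissible costs is a function $F$ such that

$$
V_J(\vartheta,\varphi)=F\big(j^rJ(\vartheta),\varphi\big)
$$

is a Lyapunov function of (2) for every $J$ in the class. We require $F$ to be continuous on the set of arguments with $\vartheta\ne0$ that occur for costs in the class.

A formula may depend on $K$, $Q$, and $\omega$ in any way. It cannot distinguish costs that agree near the current point, so we first record which local pieces of costs occur.

**Lemma 1.** Let $f$ be smooth near $z\neq0$, with $f(z)>0$ and $\nabla f(z)\ne0$.

(a) Some admissible cost equals $f$ near $z$.

(b) If also $f(z)<\nabla f(z)^Tz$, and either $\nabla^2f(z)\succ0$ or $f$ is affine, then this cost can be chosen convex.

*Proof.* (a) Let $J_0=\lambda|\vartheta|^2$ with $J_0(z)=f(z)$. Complete each of $f$ and $J_0$ to a local coordinate system whose other coordinates vanish at $z$. This gives a local diffeomorphism $\psi$ fixing $z$ with $f=J_0\circ\psi$. Since $n\ge2$, we may change the sign of one added coordinate so that $\psi$ preserves orientation.

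The disc theorem [14, Ch. 8, Th. 3.1] states that two orientation-preserving embeddings of a closed $n$-disc in a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism. Apply it in an open ball about $z$ that omits the origin. Near $z$, the map $\psi$ then agrees with a diffeomorphism $\tilde\psi$ of $\mathbb R^n$ that is the identity outside this ball. The cost $J_0\circ\tilde\psi$ is admissible.

(b) We first find a smooth convex $\hat f$ on $\mathbb R^n$ that equals $f$ near $z$ and has $\hat f(0)<0$. If $f$ is affine, take $\hat f=f$. Otherwise let $f_1$ be the maximum of the tangent affine functions of $f$ at points within distance $3\rho$ of $z$. For small $\rho$, it equals $f$ on that ball and $f_1(0)<0$.

Let $f_2$ be a mollification of $f_1$, and let $\chi$ be a cutoff equal to $1$ near $z$ and supported within distance $2\rho$ of $z$. On the support of $\chi$, $f_2\to f$ in $\mathcal C^2$ as the mollification radius tends to zero. Hence $\hat f=\chi f+(1-\chi)f_2$ has the required properties for a small radius.

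Now take $\lambda>0$ with $\lambda|z|^2<f(z)$. Let $\sigma$ be smooth and convex with $\sigma(s)=|s|$ outside a small interval about $0$, and put

$$
J=\tfrac12\Big(\hat f+\lambda|\vartheta|^2+\sigma\big(\hat f-\lambda|\vartheta|^2\big)\Big).
$$

This regularized maximum is convex and is at least $\lambda|\vartheta|^2$. It equals $\lambda|\vartheta|^2$ near $0$ and $f$ near $z$. ∎

We use the lemma as follows. Suppose that $(\vartheta(t),\varphi(t))$ solves (2) with $J$ replaced by a smooth function $f$, and that Lemma 1(a) applies at each $\vartheta(t)$. Near each time, this curve solves (2) for some admissible cost. Hence every formula for the admissible costs satisfies

$$
t\mapsto F\big(j^rf(\vartheta(t)),\varphi(t)\big)\quad\text{is nonincreasing.} \tag{3}
$$

If Lemma 1(b) applies at each $\vartheta(t)$, then (3) also holds for every formula for the convex admissible costs.

## IV. Baseline Result: An Energy Criterion

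Detach the filter from the cost and drive it by a step function $g:[0,T]\to\mathbb R^n$. Define its trajectory and energy by

$$
\dot\varphi=\omega\,(Q(g)-\varphi),\qquad \mathcal E=\int_0^Tg^TK(\varphi)\,g\,dt. \tag{4}
$$

In the closed loop, the same integral is the decrease of the cost.

**Theorem 1.** Under Assumption 2, the following are equivalent.

(i) There is a Lyapunov formula of some order for all admissible costs.

(ii) For every $R>0$, the states $\varphi(T)$ reached in (4) with $|\varphi(0)|\le R$, $\mathcal E\le R$, and arbitrary $T$ form a bounded set.

(iii) There are a positive definite, radially unbounded $P\in\mathcal C^1(\mathbb R^m)$ and a continuous positive definite $\alpha$ such that, for every admissible cost, $V_3=J(\vartheta)+P(\varphi)$ satisfies

$$
\dot V_3\le-\tfrac12\nabla J^TK(\varphi)\nabla J-\alpha(|\varphi|). \tag{5}
$$

These conditions imply $|Q(g)|\le C(1+|g|^2)$ for some $C$. Moreover, for $\vartheta\neq0$ every formula in (i) depends only on $(\vartheta,J(\vartheta),\varphi)$.

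*Proof.* Clearly (iii) implies (i). Steps 1 and 2 show that (i) implies (ii), and Steps 3–5 show that (ii) implies (iii).

**Step 1: A formula cannot use derivatives.** Fix $z\ne0$, $c>0$, and $\varphi_0$. Let $f_0,f_1$ be polynomials with value $c$ and nonzero gradients $g_0,g_1$ at $z$. Take a cutoff $0\le\chi\le1$ that equals $1$ near $0$ and has compact support in the open unit ball. Set

$$
f_\delta=f_1+\chi\big((\vartheta-z)/\delta\big)(f_0-f_1),\qquad C_\chi=1+\max|\nabla\chi|.
$$

On the ball $|\vartheta-z|\le\delta$,

$$
f_\delta=c+O(\delta),\qquad |\nabla f_\delta-g_1|\le C_\chi|g_0-g_1|+O(\delta).
$$

Suppose that $4C_\chi|g_0-g_1|\le\min\{|g_0|,|g_1|\}$. For small $\delta$, we then have $|g_1|/2\le|\nabla f_\delta|\le2|g_1|$ on the ball.

Follow a solution for $f_\delta$ from $(z,\varphi_0)$. While $\vartheta$ is in the ball, $\varphi$ stays in a compact set independent of $\delta$. Thus $f_\delta$ decreases at a rate bounded away from zero, and $\vartheta$ reaches the boundary in time $O(\delta)$. Near the starting point $f_\delta=f_0$, and near the exit point $f_\delta=f_1$. Letting $\delta\to0$ in (3) gives

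$$
F(j^rf_1(z),\varphi_0)\le F(j^rf_0(z),\varphi_0).
$$

By symmetry, equality holds. Since $\mathbb R^n\setminus\{0\}$ is connected, it holds for all nonzero $g_0,g_1$. We may therefore write $F=F_0(\vartheta,c,\varphi)$ for $\vartheta\ne0$ and $c>0$.

**Step 2: A formula bounds the filter.** Take a trajectory of (4) as in (ii). By an arbitrarily small perturbation, we may assume that $g$ never vanishes and $\mathcal E\le R+1$. Divide each interval of constancy into many equal pieces and alternate the sign of $g$ on them. Because $Q$ is even, this changes neither $\varphi$ nor $\mathcal E$. Put

$$
\vartheta(t)=e_1+\int_t^TK(\varphi)g\,dt',\qquad c(t)=1+\int_t^Tg^TK(\varphi)g\,dt'.
$$

Since $K(\varphi(t))$ is continuous, a fine enough division gives $|\vartheta(t)-e_1|\le1/2$ throughout.

On each piece, $(\vartheta,\varphi)$ solves (2) for an affine function with gradient $g$ whose value at $\vartheta(t)$ is $c(t)$. By (3) and Step 1,

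$$
F_0(e_1,1,\varphi(T))\le F_0(\vartheta(0),c(0),\varphi(0)).
$$

The arguments on the right lie in a compact subset of the domain of $F_0$ that depends only on $R$. The left side is $V_J(e_1,\varphi(T))$ for $J=|\vartheta|^2$. This function is radially unbounded, so (ii) follows.

**Step 3: Quadratic growth.** Assume (ii), and suppose that $|Q(g_j)|/(1+|g_j|^2)\to\infty$. Starting from $\varphi=0$, the constant input $g_j$ brings $|\varphi|$ to any prescribed level in time $O(1/|Q(g_j)|)$. The energy used is $O(|g_j|^2/|Q(g_j)|)\to0$, contradicting (ii). Hence $|Q(g)|\le C(1+|g|^2)$.

**Step 4: A strictly dissipative term.** For $s>0$, let

$$
h(s)=\sup_{g\ne0}\frac{|Q(g)|-s/2}{|g|^2},\qquad \lambda(s)=\min_{|\varphi|\le s}\lambda_{\min}(K(\varphi)).
$$

The function $h$ is nonnegative, and it is finite by Step 3 and the continuity of $Q$ at $0$. It is convex, hence continuous. Define

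$$
w(s)=\frac{\lambda(s)}{4\omega\,(h(s)+1/s)},\qquad w(0)=0,\qquad P_0(\varphi)=\int_0^{|\varphi|}w(s)\,ds.
$$

Then $P_0$ is $\mathcal C^1$ and positive definite. With $s=|\varphi|$, the inequality $|Q(g)|\le h(s)|g|^2+s/2$ gives

$$
\omega\nabla P_0^T(Q(g)-\varphi)\le\tfrac14g^TKg-\tfrac{\omega}{2}\,s\,w(s). \tag{6}
$$

The function $P_0$ may be bounded, so a second term is needed.

**Step 5: A radially unbounded term.** Choose a smooth symmetric $\tilde K$ with $K/2\preceq\tilde K\preceq K$. Choose a smooth $\rho>0$ on $\mathbb R^m$ with $\rho(\varphi)\le\omega|\varphi|w(|\varphi|)$ for $|\varphi|\ge1$. Let $D$ be the closed convex hull of the points

$$
d(g)=\frac{(1,\ gg^T,\ Q(g))}{1+|g|^2},\qquad g\in\mathbb R^n.
$$

It is compact by Step 3. For inputs $d=(d_1,d_2,d_3)\in D$, consider

$$
\frac{d\varphi}{d\tau}=G(\varphi,d):=\frac{\omega\,(d_3-d_1\varphi)}{d_1\rho(\varphi)+\operatorname{tr}(\tilde K(\varphi)d_2)}. \tag{7}
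$$

The denominator is positive because $d_1\ge0$, $d_2\succeq0$, and $d_1+\operatorname{tr}d_2=1$. Thus $G$ is smooth.

For step inputs with values $d(g)$, the time change $d\tau=(\rho+g^T\tilde Kg)\,dt$ turns (7) into (4), with $\mathcal E\le2\tau$. By (ii), these trajectories are bounded on bounded $\tau$-intervals, uniformly in the input.

Since $G$ is a ratio of linear functions of $d$, each $G(\varphi,d)$ lies in the closed convex hull of the vectors $G(\varphi,d(g))$. By the relaxation theorem [15, Ch. 2], every trajectory of (7) on a compact interval is a uniform limit of the trajectories just considered, and so obeys the same bound. Hence (7) is forward complete.

By [11], a locally Lipschitz, forward complete system with inputs in a compact set has a smooth, radially unbounded $U\ge0$ with $\nabla U^TG\le U$ for all states and inputs. For $L=\ln(1+U)$, taking $d=d(g)$ gives

$$
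\omega\nabla L^T(Q(g)-\varphi)\le\rho(\varphi)+g^TKg.
$$

Let $\sigma$ be smooth and unbounded, with $0\le\sigma'\le1$ and $\sigma=0$ on $(-\infty,\,1+\max_{|\varphi|\le1}L]$. Then $P_1=\sigma(L)/4$ is nonnegative and radially unbounded, and

$$
\omega\nabla P_1^T(Q(g)-\varphi)\le\tfrac14g^TKg+\tfrac\omega4\,s\,w(s). \tag{8}
$$

Set $g=\nabla J(\vartheta)$ and add (6), (8), and $\dot J=-g^TKg$. This proves (5) with $P=P_0+P_1$ and $\alpha(s)=\omega s\,w(s)/4$. ∎

When the criterion holds, $P(\varphi(t))\le J(\vartheta(0))+P(\varphi(0))$. The gain along the whole trajectory is then bounded away from zero in terms of the initial cost and the initial filter state alone.

## V. Additional Existence and Nonexistence Results

### A. Lyapunov Formula for Coordinatewise Methods

Let $m=n$ and consider

$$
\dot\vartheta_i=-k(|\varphi_i|)\,g_i,\qquad\dot\varphi_i=\omega\,(Q_0(g_i)-\varphi_i),\qquad g=\nabla J(\vartheta). \tag{9}
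$$

Here $k>0$ is continuous, and $Q_0\ge0$ is continuous, even, and unbounded, with $Q_0(0)=0$. Define

$$
H(s)=\sup_{u\ne0}\frac{Q_0(u)-s}{u^2}\in(0,\infty],\qquad s>0.
$$

The ratio $k(s)/(\omega H(s))$ is the infimum of the cost spent per unit increase of a filter coordinate at level $s$.

**Proposition 1.** System (9) has a Lyapunov formula for all admissible costs if and only if

$$
\int_1^\infty\frac{k(s)}{H(s)}\,ds=\infty, \tag{10}
$$

where $1/\infty=0$. In that case, a strict formula is

$$
V_4=J(\vartheta)+\frac1{2\omega}\sum_i\int_0^{|\varphi_i|}\frac{k(s)}{H(s)}\,ds.
$$

*Proof.* If $Q_0(u)/u^2$ is unbounded as $u\to\infty$, then $H\equiv\infty$, and Theorem 1 excludes a formula. Otherwise $H$ is finite, convex, and nonincreasing. Then $k/H$ is positive, continuous, and bounded near $0$.

Under (10), $V_4$ is locally Lipschitz, positive definite, and radially unbounded. Whenever $\varphi_i\ne0$,

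$$
\tfrac{d}{dt}|\varphi_i|\le\omega\,(Q_0(g_i)-|\varphi_i|)\le\omega H(|\varphi_i|)\,g_i^2.
$$

The $i$th integral has zero derivative at almost every time at which $\varphi_i=0$. Thus $\dot V_4\le-\frac12g^TKg$ almost everywhere. When $g=0$, each nonzero $|\varphi_i|$ has negative derivative. Hence $V_4$ is strict.

Now suppose that the integral in (10) has a finite value $I$, and fix $M>1$. By continuity and compactness, $[1,M]$ splits into finitely many intervals, on each of which some constant $u$ satisfies $Q_0(u)-s\ge H(s)u^2/2$. Applied in turn from $\varphi(0)=e_1$, the inputs $g=ue_1$ raise $\varphi_1$ from $1$ to $M$ with energy

$$
\int_1^M\frac{k(s)u^2}{\omega\,(Q_0(u)-s)}\,ds\le\frac{2I}{\omega}.
$$

Since $M$ is arbitrary, Theorem 1(ii) fails. ∎

For $Q_0(u)=u^2$ we have $H\equiv1$, which gives $V_1$ of Section II.

### B. Lyapunov Formula for Convex Costs

Convexity restricts how the gradient can change along a solution, so derivatives of the cost become useful. We use the velocity term $g^TKg$, as in Krasovskii's method [16], and add a function of the filter state that compensates for the variation of $K$. A related use of a function of the gradient as the decreasing quantity appears in dual space preconditioning [17].

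Assume in this subsection that $Q_0$ is strictly increasing on $[0,\infty)$. Assume also that $k$ is smooth on $(0,\infty)$, with $k'<0$ and $k(s)\to0$ as $s\to\infty$. Define

$$
\Pi(s)=-\int_0^sk'(x)\,\big(Q_0^{-1}(x)\big)^2dx,
$$

$$
N=\sum_i\Big(k(|\varphi_i|)g_i^2+\Pi(\varphi_i^+)\Big),\qquad Z=\prod_i\frac{k(\varphi_i^-)}{k(0)}.
$$

**Theorem 2.** Consider (9) on the class of convex admissible costs.

(a) If $\int_0^\infty k(Q_0(u))\,u\,du=\infty$, then

$$
V_5=J(\vartheta)+N/Z+\sum_i\varphi_i^-
$$

is a strict Lyapunov formula of order one.

(b) If $Q_0(u)=|u|^p$ and $k(s)\le Cs^{-\beta}$ with $p\beta>2$, then there is no Lyapunov formula of any order.

On the invariant set $\varphi\ge0$, the formula reduces to $J+N$. For (1), this is $V_2$.

*Proof of (a).* By Fubini's theorem,

$$
\Pi(s)=\int_0^{Q_0^{-1}(s)}2u\,\big(k(Q_0(u))-k(s)\big)\,du,
$$

which tends to infinity by monotone convergence. Since $0<Z\le1$, the function $V_5$ is positive definite and radially unbounded.

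Each $e^{\omega t}\varphi_i(t)$ is nondecreasing. Time therefore splits into finitely many intervals, inside which each $\varphi_i$ is negative, identically zero, or positive. Inside these intervals,

$$
\begin{aligned}
\dot N={}&-2\dot\vartheta^T\nabla^2J\,\dot\vartheta+\sum_{\varphi_i<0}g_i^2\,\tfrac d{dt}k(\varphi_i^-)\\
&+\omega\sum_{\varphi_i>0}k'(\varphi_i)\Big(g_i^2-\big(Q_0^{-1}(\varphi_i)\big)^2\Big)\big(Q_0(g_i)-\varphi_i\big).
\end{aligned}
$$

The first term is nonpositive by convexity. In the last sum, the two bracketed factors have the same sign, so that sum is nonpositive too.

If $\varphi_i<0$, then $k(\varphi_i^-)$ is increasing in time and $k(\varphi_i^-)g_i^2\le N$. The remaining sum is therefore at most $N\dot Z/Z$. Hence $N/Z$ is nonincreasing, as are $J$ and each $\varphi_i^-$.

If $\vartheta\ne0$, then $\dot J<0$. If $\vartheta=0$, a positive $\varphi_i$ makes the last sum negative, and a negative $\varphi_i$ gives $\frac d{dt}\varphi_i^-<0$. Thus $V_5$ is strict. ∎

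*Proof of (b).* We construct paths, each locally a solution for a convex cost, along which one filter coordinate becomes arbitrarily large. The descent of a second coordinate supplies the curvature needed for convexity.

**Step 1: The second coordinate.** Let $(y,\psi)$ solve

$$
\dot y=-k(\psi)y,\qquad\dot\psi=\omega(y^p-\psi),\qquad y(0)=\psi(0)=1.
$$

Both functions are positive and smooth. Fix $\mu>0$ with $\dot y^2>\mu$ and $y^2/2>\mu$ on $[0,1]$.

**Step 2: A pulse in the first coordinate.** Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\zeta^p$ smooth. The usual cutoff built from $e^{-1/x}$ has these properties.

Put $a=(\beta+1)/(p\beta-2)$, so that $\beta(ap-1)=2a+1$. For $\lambda\ge1$ and $0<\delta<1/8$, let $T=1-\delta/2$, write $\tau=1-t$, and define on $[0,T]$

$$
u(t)=\lambda\,\zeta(8t)\,\zeta(\tau/\delta)\,\tau^{-a},\qquad \dot s=\omega(u^p-s),\qquad s(0)=\lambda^p.
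$$

The pulse $u$ vanishes near both endpoints. With positive constants $c_j$ independent of $\lambda$ and $\delta$, we have

$$
s(t)\ge c_1\lambda^p\tau^{1-ap}. \tag{11}
$$

Indeed, for $\tau\ge1/8$ this follows from $s\ge e^{-\omega}\lambda^p$. For $\tau<1/8$, both cutoffs equal $1$ on the time interval $[1-5\tau,1-4\tau]$, which contributes at least $\omega e^{-\omega}\tau\lambda^p(5\tau)^{-ap}$ to $s(t)$.

By (11), $k(s)\le c_2\lambda^{-p\beta}\tau^{2a+1}$. Also $u\le\lambda\tau^{-a}$ and $\dot u\le c_3\lambda\tau^{-a-1}$, since the second cutoff is nonincreasing in $t$. Each of $k(s)u$, $k(s)u^2$, and $k(s)u\dot u$ is therefore at most $c_4\lambda^{2-p\beta}$. Fix $\lambda$ so that this bound is at most $\mu$, and set

$$
\xi(t)=\int_t^Tk(s)u\,dt',\qquad b(t)=\int_t^Tk(s)u^2\,dt'.
$$

Both functions take values in $[0,\mu]$.

**Step 3: A function that is convex along the path.** Put $\Delta=\dot y^2-k(s)u\dot u>0$ and $M=1+\dot u^2/\Delta$. Since $\dot y<0$, we may regard $u,\xi,b,M$ as smooth functions of $\vartheta_2=y(t)$, extended by their constant endpoint values. Define

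$$
f(\vartheta)=\tfrac12\sum_{i\ge2}\vartheta_i^2+b+u\,(\vartheta_1-\xi)+\tfrac M2(\vartheta_1-\xi)^2.
$$

Along $\vartheta(t)=(\xi,y,0,\dots,0)$, the identity $\dot b=u\dot\xi$ gives $\nabla f=(u,y,0,\dots,0)$. Together with $\varphi(t)=(s,\psi,0,\dots,0)$, this path therefore solves (9) for $f$.

Differentiating the gradient along the path shows that, in the basis $(\dot\vartheta,e_1)$ of the first coordinate plane, the Hessian form is

$$
\begin{pmatrix}\Delta&\dot u\\ \dot u&M\end{pmatrix}.
$$

Its determinant is $\Delta>0$. The remaining block is the identity, so $\nabla^2f\succ0$ on the path. Moreover,

$$
0<f=y^2/2+b<y^2\le y^2+u\xi=\nabla f^T\vartheta.
$$

Thus Lemma 1(b) applies along the path, and (3) holds for any formula $F$ for the convex costs.

**Step 4: The contradiction.** Near the initial point, $f=\frac12|\vartheta-\xi(0)e_1|^2+b(0)$ with $\xi(0),b(0)\in[0,\mu]$. The initial jets thus lie in a fixed compact set of jets of convex admissible costs, and $\varphi(0)$ does not depend on $\delta$.

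Near the final point, $f$ equals $J_0=\frac12|\vartheta|^2$. By (3), $V_{J_0}(\vartheta(T),\varphi(T))$ stays bounded as $\delta\to0$. But $s(T)\to\infty$ by (11), which contradicts radial unboundedness. ∎

### C. Nonexistence for Hessian Adaptation

We return to a general gain $K$ and replace Assumption 2 by $q(\vartheta)=Q(\nabla^2J(\vartheta))$ with $Q\in\mathcal C^1$. Fix $A\succ0$ with $DQ(A)\ne0$. Such a matrix exists unless $Q$ is constant on the positive definite matrices.

Let $J_0=\frac12\vartheta^TA\vartheta$ and $0<\eta_0<\lambda_{\min}(A)$. Denote by $\mathcal J$ the class of smooth costs that equal $J_0$ near the origin and outside a compact set, and that satisfy $\|\nabla^2J-A\|\le\eta_0$ everywhere. These costs are admissible and strongly convex, and they share the equilibrium $(0,\varphi^*)$ with $\varphi^*=Q(A)$.

**Theorem 3.** Assign to each $J\in\mathcal J$, in any manner, a Lyapunov function $V_J$ of (2). Then there are $J\in\mathcal J$ and $\vartheta\neq0$ such that $J=J_0$ near $\vartheta$ but

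$$
V_J(\vartheta,\cdot)\ne V_{J_0}(\vartheta,\cdot).
$$

In particular, $\mathcal J$ has no Lyapunov formula. If $K(\varphi^*)A$ is not a multiple of the identity, one can also require that $J=J_0$ near the entire line through $0$ and $\vartheta$.

*Proof.* We place a small bump in the path of a solution so that it displaces the filter, and then shrink the configuration toward the minimizer.

**Step 1: The bump.** For some component $Q_j$, we have $DQ_j(A)[X]=\operatorname{tr}(BX)$ with $B$ symmetric and nonzero. Put $M=K(\varphi^*)A$. Consider the points $z\ne0$ for which some $\nu\perp Mz$ has $\nu^TB\nu\ne0$. They form an open set, which is nonempty because $n\ge2$ and $M$ is invertible. Choose such a pair $z,\nu$, and let $y(t)=e^{-tM}z$ for $|t|\le T$. This arc is embedded, since $J_0$ decreases strictly along it.

If $M$ is not a multiple of the identity, choose $z$ not to be an eigenvector. For small $T$, the lines through $0$ and $y(\pm T)$ then miss $z$.

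Near $z$, take a smooth function $\sigma$ that vanishes on the arc and has $\nabla\sigma(z)=\nu$. Set $b=\chi\sigma^2/2$, where $\chi\ge0$ is a smooth bump with $\chi(z)>0$. Make its support so small that $\nabla\sigma^TB\nabla\sigma$ has constant sign on it, and that it misses $0$ and $y(\pm T)$. In the non-scalar case, make it miss both lines as well. On the arc, $\nabla^2b=\chi\nabla\sigma\nabla\sigma^T$.

**Step 2: The filter is displaced.** For the cost $J_1=J_0+\eta b$, take a solution starting from $(y(-T),\varphi^*)$ at time $-T$. As $\eta\to0$, we have $\varphi=\varphi^*+O(\eta)$, and Gronwall's inequality gives $\vartheta\to y$ uniformly on $[-T,T]$. Variation of constants then yields

$$
\frac{\varphi_j(T)-\varphi_j^*}{\eta}\longrightarrow\omega\int_{-T}^Te^{-\omega(T-t)}\big(\chi\,\nabla\sigma^TB\nabla\sigma\big)(y(t))\,dt\neq0.
$$

Fix $\eta$ so small that $J_1\in\mathcal J$, that $\varphi(T)\ne\varphi^*$, and that the support of $b$ misses $\vartheta(T)$. In the non-scalar case, we also require it to miss the line through $0$ and $\vartheta(T)$.

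**Step 3: Scaling.** For $0<\delta<1$, the cost $J_\delta(x)=\delta^2J_1(x/\delta)$ belongs to $\mathcal J$, and $(\delta\vartheta(t),\varphi(t))$ solves (2) for it. It agrees with $J_0$ near both endpoints, and near their lines in the non-scalar case. If the conclusion of the theorem failed, $V_{J_\delta}$ would agree with $V_{J_0}$ at both endpoints, so that

$$
V_{J_0}\big(\delta\vartheta(T),\varphi(T)\big)\le V_{J_0}\big(\delta y(-T),\varphi^*\big).
$$

Letting $\delta\to0$ gives $V_{J_0}(0,\varphi(T))\le0$, which contradicts positive definiteness. ∎

## VI. Examples of Adaptive Gradient Systems

### A. RMSProp and Its Power-Law Variants

Take $Q_0(u)=|u|^p$ and $k(s)=(\varepsilon+s^\beta)^{-1}$ in (9), with $p,\beta,\varepsilon>0$. RMSProp is the case $p=2$, $\beta=1/2$.

**Corollary 1.** The least order of a Lyapunov formula is as follows.

| Exponents | All admissible costs | Convex admissible costs |
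|---|---|---|
| $p\le2$ and $p\beta\le2$ | $0$ | $0$ |
| $p>2$ and $p\beta\le2$ | no formula | $1$ |
| $p\beta>2$ | no formula | no formula |

*Proof.* For $p>2$, $H\equiv\infty$. For $p\le2$, substituting $u=s^{1/p}v$ gives $H(s)=c_ps^{1-2/p}$ with $0<c_p<\infty$. Condition (10) then reads

$$
\int_1^\infty k(s)\,s^{2/p-1}ds=\infty, \tag{12}
$$

which holds exactly when $p\beta\le2$. The condition in Theorem 2(a) also holds exactly when $p\beta\le2$. Together with Theorem 2(b), this leaves only order zero on convex costs with $p>2$ to be excluded.

Apply (3) to $f=\frac12+u(\vartheta_1-1)$ with $u$ large, starting from $(e_1,0)$. The filter reaches $Me_1$ in time $O(u^{-p})$, while $\vartheta$ and $f$ change by $O(u^{2-p})$. Letting $u\to\infty$, a formula of order zero would satisfy $F(e_1,\frac12,Me_1)\le F(e_1,\frac12,0)$ for every $M>0$. This contradicts radial unboundedness for $J=\frac12|\vartheta|^2$. ∎

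The square used by RMSProp is therefore the largest power of the gradient for which one formula can serve all costs.

### B. A Non-Diagonal Gain

Theorem 1 also covers the moving-average version of Shampoo [18]. The parameter and its gradient $G$ are matrices, the filter state $\varphi=(L,R)$ is a pair of symmetric matrices, and

$$
Q(G)=(GG^T,G^TG),\qquad K(\varphi)G=\big(\varepsilon I+\sqrt{L^2}\big)^{-a}\,G\,\big(\varepsilon I+\sqrt{R^2}\big)^{-a},
$$

with $a,\varepsilon>0$. The original exponent is $a=1/4$.

**Corollary 2.** This method has a Lyapunov formula for all admissible costs if and only if $a\le1/2$.

*Proof.* In Frobenius norms, $|Q(G)|\le\sqrt2|G|^2$ and $\lambda_{\min}(K)\ge(\varepsilon+|\varphi|)^{-2a}$. Hence

$$
V_6=J+\frac1{4\omega}\int_0^{|\varphi|}(\varepsilon+s)^{-2a}ds
$$

decreases strictly away from the equilibrium, and it is radially unbounded for $a\le1/2$.

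For $a>1/2$, take $G$, $L$, and $R$ supported on their first entries, with $L_{11}=R_{11}$. Then (4) becomes the scalar filter with $Q_0(u)=u^2$ and $k(s)=(\varepsilon+s)^{-2a}$. The proof of Proposition 1 shows that Theorem 1(ii) fails. ∎

### C. AdaHessian

For AdaHessian without momentum, $Q(X)_i=X_{ii}^2$ and $K(\varphi)=\operatorname{diag}\big(k_0/(\varepsilon+\sqrt{|\varphi_i|})\big)$ with $k_0,\varepsilon>0$. At $A=\operatorname{diag}(1,\dots,n)$ we have $DQ(A)\ne0$, and the diagonal entries $k_0i/(\varepsilon+i)$ of $K(Q(A))A$ are distinct. Theorem 3 gives the following.

**Corollary 3.** For $n\ge2$, no rule that computes $V_J(\vartheta,\varphi)$ from the values of $J$ arbitrarily near the segment $[0,\vartheta]$ gives a Lyapunov function for AdaHessian on all strongly convex admissible costs.

For $n=1$, the function

$$
\vartheta^2+\operatorname{sgn}(\vartheta)\int_0^\vartheta|q'(x)|\,dx+\ln\big(1+(\varphi-q(\vartheta))^2\big)
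$$

of [1, Prop. 1] is such a rule. Its authors identify two steps of their proof that fail in higher dimensions. Corollary 3 shows that no other choice of integrals along the segment, involving derivatives of any order, can repair the construction.

### D. An Example Where the Growth Bounds Are Necessary

For (9) with nonincreasing $k$, the divergence condition in the integral-transform construction of [1, Sec. V-B] amounts to $\int_1^\infty k(s)\,s\,ds=\infty$. By (12), this is exactly the condition for a cost-independent formula when $p=1$.

For $p=2$ the two conditions differ. The gain $k(s)=(1+s^2)^{-1}$ satisfies the condition of [1], but $p\beta=4$. By Corollary 1, it has no formula even on convex costs. For this method, the growth bounds in that construction cannot be replaced by finitely many derivatives at the current point.

## VII. Conclusion

A gradient-adapted method has one Lyapunov formula for all costs exactly when bounded energy keeps its filter bounded, and derivatives of the cost add nothing to such a formula. On convex costs, the gradient becomes useful and extends existence to superquadratic adaptation laws. For Hessian adaptation, a certificate must use information about the cost away from both the current point and the minimizer. The sufficient and necessary conditions obtained for convex costs match for power laws. An exact convex criterion for general gains is not proved here.
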